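# The Approximation Threshold of Multi-Item Promotion Optimization with Additive Cross-Item Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A promotion plan must account for cross-item effects, postpromotion dips, and business rules at once. For additive cross-item effects, Cohen, Kalas, and Perakis (2021) showed that a linear program solves a pairwise approximation of this problem when items are substitutes, each has two prices, and there are no business rules. We study the true profit, with demand that is tabulated or has bounded memory. Under arbitrary item-level promotion limits and no-touch rules, one linear program yields a plan within a factor $1+\lambda\theta/4$ of optimal. Here $\lambda$ bounds the share of margin given up in a promotion, and $\theta$ bounds the share of demand that other items' prices can move. For substitutes with nonnegative demand and no price below cost, the factor is at most $5/4$. For all $\lambda,\theta\in(0,1]$, attaining any smaller constant factor is NP-hard. We also extend the integrality theorem for substitutes to one-period no-touch rules with arbitrary price ladders. Finally, for substitutes with postpromotion dips, nonnegative demand, and no price below cost, we obtain a factor of 1.84 in expectation when category-wide promotion limits are added.

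**Keywords:** promotions • dynamic pricing • linear programming • approximation algorithms

## 1. Introduction

A discount on one brand of coffee changes more than that brand's sales in that week. It draws shoppers from rival brands, and it fills pantries, which depresses sales later. It also uses up one of the few promotions that the supplier and the store allow. A category manager therefore faces one large problem that links all items and all weeks.

Cohen et al. (2021) formulate this problem, the *Multi-POP*, and propose an integer program, *App*(2), that retains the contributions of single promotions and of simultaneous pairs. They prove three results for additive cross-item effects. First, simultaneous promotions of three or more items contribute nothing further (their Theorem 1). Second, the linear programming (LP) relaxation of *App*(2) is tight for substitutes with two prices and no business rules (their Theorem 2). Third, for substitutes with multiplicative demand, an optimal *App*(2) solution is within a factor $1/\underline R_M$ of the true optimum (their Corollary 3).

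These results leave two gaps. The integrality theorem excludes all business rules. In addition, *App*(2) ignores how promotions in different periods interact, and $1/\underline R_M$ grows without bound as the dip strengthens. This paper asks what a polynomial-time method can guarantee for the true profit when the rules are present.

### 1.1. Contributions

Our results assume additive cross-item effects. Running times refer to demand that is tabulated or has bounded memory.

- *We give a guarantee that does not depend on the dip.* For any price ladders, item-level promotion limits, and no-touch rules, we obtain the factor $1+\lambda\theta/4$. If demand is nonnegative and no price is below cost, we obtain at most $5/4$ for substitutes and at most 4 for arbitrary cross-item effects (Theorem 1).
- *We prove that the factor $1+\lambda\theta/4$ is optimal.* For all $\lambda,\theta\in(0,1]$, improving it is NP-hard, even for substitutes with two prices and no rules. Under the bounded-degree unique games conjecture, the same holds for multiplicative demand (Theorem 4).
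- *We extend integrality to a business rule.* For substitutes, *App*(2) has a tight LP with any price ladders and one-period no-touch rules. Under natural sign conditions, the LP is also exact for the true profit with a one-period multiplicative dip (Theorem 2). A two-period no-touch rule, a two-period memory, or a promotion limit makes the problem NP-hard (Proposition 1).
- *We cover every constraint of the Multi-POP formulation.* For substitutes with dips, nonnegative demand, and no price below cost, a randomized algorithm attains the factor 1.84. For a fixed season length, it attains $1+\lambda\theta/4+\varepsilon$ (Theorem 3).

### 1.2. Literature Review

We draw on work in nonlinear optimization, dynamic pricing, and hardness of approximation.

**1.2.1. Nonlinear Optimization.** The integrality theorem of Cohen et al. (2021) rests on Rhys (1970). Ito and Fujimaki (2016) use supermodularity and network flows to price substitutes over several price levels in one period. The closest later work is He and Tawarmalani (2024), who derive strong formulations for the Multi-POP and extend its polynomially solvable cases to several price levels and to multiplicative history effects. We therefore do not claim the rule-free cases of Theorem 2 as new. To our knowledge, its no-touch cases, the approximation threshold, and the constant factor for the full formulation are new.

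Our algorithmic tools are classical. They include uncrossing (Lovász 1983, Topkis 1998), reversing the order on one side of a bipartite structure (see Padberg 1989), and contention resolution (Yan 2011, Chekuri et al. 2014). The constant $1/4$ comes from the Grüss covariance inequality. Ravikumar and Lafferty (2006) prove a related additive bound for Markov random fields.

**1.2.2. Dynamic Pricing.** Cohen et al. (2017) introduce the single-item problem and its linear approximation. Cohen et al. (2020) represent pricing with bounded memory as a path problem, and we use such a network for each item. Cohen-Hillel et al. (2023) obtain strong NP-hardness and an approximation scheme in a structured peak-end demand model. Theorem 4 rules out an approximation scheme for general additive cross-item effects unless P = NP.

**1.2.3. Hardness of Approximation.** Our main reduction tests a projection game with random sets of labels, in the spirit of Feige (1998). Its multiplicative version borrows the analysis of intersecting families from Dinur and Safra (2005) and Khot and Regev (2008). That version assumes a bounded-degree form of the conjecture of Khot (2002). A proof of Khot's conjecture has been announced (OpenAI 2026), but we keep the form we need as an explicit hypothesis.

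**1.2.4. Structure of the Paper.** Section 2 sets up the model, and Section 3 presents the results. Section 4 interprets them, and Section 5 concludes. Proofs not given in the text appear in the appendix.

## 2. Problem Formulation

There are $N$ items and $T$ periods. Item $i$ has a price ladder $Q_i=\{q^{i0}>q^{i1}>\dots>q^{iK^i}\}$. The price $q^{i0}$ is regular, and any other price is a promotion. A *schedule* is a vector $\mathbf p^i\in Q_i^T$, and a *plan* $\mathbf p$ has one schedule per item. The plan without promotions is $\mathbf p^0$, and prices before period 1 are regular. With unit cost $c_t^i$, the margin is $m_t^i(p)=p-c_t^i$.

### 2.1. Assumptions

We use the demand class of Theorem 1 in Cohen et al. (2021):
$$d_t^i(\mathbf p)=h_t^i(p_t^i,p_{t-1}^i,\dots,p_{t-M^i}^i)+\sum_{j\ne i}H_t^{ji}(p_t^j).\tag{1}$$
Margins and demands are nonnegative at $\mathbf p^0$. The input lists the rational values of these functions on the ladders. If demand is given by a formula, this list has polynomial size whenever the memories $M^i$ are bounded.

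Two subclasses will matter:

- Demand is *multiplicative* if $h_t^i=f_t^i(p_t^i)\prod_{\ell=1}^{M^i}g_\ell^i(p_{t-\ell}^i)$, with all $f$, $g$, and $H$ nonnegative.
- Demand is *fully additive* if $h_t^i=f_t^i(p_t^i)+\sum_{\ell=1}^{M^i}g_\ell^i(p_{t-\ell}^i)$.

Items are *substitutes* if every $H_t^{ji}$ is nondecreasing. The next two assumptions apply only where stated.

**Assumption 1.** *No price is below cost, and demand is nonnegative at every combination of ladder prices.*

**Assumption 2.** *Items are substitutes, and each $h_t^i$ is nondecreasing in past prices. In the two subclasses, we require each $g_\ell^i$ to be nondecreasing.*

Write $\operatorname{osc}F=\max F-\min F$. Throughout, $\lambda,\theta\ge0$ are any numbers such that, for all $i$ and $t$,
$$q^{i0}-q^{iK^i}\le\lambda\, m_t^i(q^{i0}),\qquad \sum_{j\ne i}\operatorname{osc}H_t^{ji}\le\theta\, d_t^i(\mathbf p^0).\tag{2}$$
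It follows that
$$\Delta:=\sum_t\sum_{i\ne j}(q^{i0}-q^{iK^i})\operatorname{osc}H_t^{ji}\ \le\ \lambda\theta\sum_{i,t}m_t^i(q^{i0})\,d_t^i(\mathbf p^0).\tag{3}$$
Sums over $i\ne j$ run over ordered pairs.

### 2.2. Business Rules

**2.2.1. Self-Business Rules.** Item $i$ may be promoted at most $L^i$ times. Any two of its promotions must have at least $S^i$ periods between them (the *no-touch rule*).

**2.2.2. Cross-Item Business Rules.** The category may hold at most $L_T$ promotions in total and at most $C^t$ in period $t$.

All limits are nonnegative integers, and any rule may be absent. These are the constraints in the displayed Multi-POP formulation of Cohen et al. (2021). We do not treat the optional rules that they describe in addition, such as price orderings between items.

### 2.3. The Optimization Problem

Let $u^i(\mathbf p^i)=\sum_t m_t^i(p_t^i)\,h_t^i(p_t^i,\dots,p^i_{t-M^i})$ be the *own profit* of item $i$. The Multi-POP maximizes
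$$MPOP(\mathbf p)=\sum_i u^i(\mathbf p^i)+\sum_t\sum_{i\ne j}m_t^i(p_t^i)\,H_t^{ji}(p_t^j)\tag{4}$$
over plans that obey the rules. Its optimal value is $OPT$.

Each cross term in (4) involves two prices in one period, so *App*(2) represents it exactly. Thus *App*(2) changes (4) only by replacing each $u^i$ with a separable function. This function is the value of $u^i$ at regular prices plus the sum of the effects of the individual promotions.

## 3. Solution Approach

We keep each own profit exact and relax only the cross terms. For item $i$, build a layered network whose nodes record the period, the last $M^i$ prices, the number of promotions used, and the remaining no-touch wait. An arc chooses an allowed price and earns that period's own profit. There are $O(T^3|Q_i|^{M^i+1})$ arcs, and the source–sink paths are the schedules that obey the self-business rules.

A unit flow in this network decomposes into a distribution $\mu^i$ on polynomially many schedules. Both $\mathbb E_{\mu^i}u^i$ and the distribution $x_t^i$ of the period-$t$ price are linear in the flow. For each pair of items and each period, let $z_t^{ij}$ be a distribution on $Q_i\times Q_j$ with marginals $x_t^i$ and $x_t^j$. Optimizing over the flows and these distributions gives a linear program of polynomial size:
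$$V_{LP}=\max\ \sum_i\mathbb E_{\mu^i}u^i+\sum_t\sum_{i\ne j}\mathbb E_{z_t^{ij}}\big[m_t^i(p_t^i)H_t^{ji}(p_t^j)\big].\tag{LP}$$
Every feasible plan gives a solution of (LP) with the same value, so $OPT\le V_{LP}$.

**Theorem 1.** *Consider demand (1) with self-business rules only. A deterministic polynomial-time algorithm returns a feasible plan $\hat{\mathbf p}$ with the following properties.*

*(a) For arbitrary cross-item effects,*
$$OPT\le V_{LP}\le MPOP(\hat{\mathbf p})+\frac\Delta4\le\Big(1+\frac{\lambda\theta}4\Big)MPOP(\hat{\mathbf p}).$$

*(b) Under Assumption 1, $OPT\le 4\,MPOP(\hat{\mathbf p})$. If the items are also substitutes, then $OPT\le\frac54 MPOP(\hat{\mathbf p})$.*

We next examine when (LP) is exact, how to add the cross-item rules, and whether any efficient method can do better.

### 3.1. Integrality of the Relaxation

**Theorem 2.** *Suppose that the items are substitutes, the ladders are arbitrary, and the only business rules are no-touch rules with $S^i\in\{0,1\}$. In each case below, (LP) has the same value as the discrete problem, and an optimal plan can be found in polynomial time.*

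*(a) The objective is that of App(2), used in (LP) as well.*

*(b) The objective is the true profit, Assumptions 1 and 2 hold, and demand is multiplicative with $g_\ell^i\equiv1$ for all even $\ell$. This includes the case $M^i\le1$.*

*(c) The objective is the true profit, Assumption 2 holds, and demand is fully additive with $S^i=1$ and $M^i\le2$ for all $i$.*

With $K^i=1$ and $S^i=0$, part (a) is Theorem 2 of Cohen et al. (2021).

**Proof.** Order each ladder upward in even periods and downward in odd periods. The schedules of an item then form a product of chains. We use two lemmas, the first of which is standard.

**Lemma 1.** *Let $R$ be a sublattice of a finite product of finite chains, let $u$ be supermodular on $R$, and let $X$ be a random element of $R$. Let $X^*(\omega)$ be the vector of $\omega$-quantiles of the coordinates of $X$, with $\omega$ uniform on $(0,1)$. Then $X^*\in R$ almost surely, and $\mathbb Eu(X^*)\ge\mathbb Eu(X)$.*

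**Lemma 2.** *In the alternating order, the schedules that obey a no-touch rule with $S^i\le1$ form a sublattice.*

Recall that a function on a product of chains is supermodular if its mixed differences in every pair of coordinates are nonnegative (Topkis 1998). This holds for a product of nonnegative functions of distinct coordinates that are all monotone in the same direction. With two factors, nonnegativity is not needed.

We first find an optimal solution of (LP) in which each $\mu^i$ is supported on a sublattice of feasible schedules where the own profit is supermodular.

*Case (a).* The own profit is separable, so Lemma 2 suffices.

*Case (b).* Let $\phi_t^i=m_t^if_t^i\ge0$. Map each price $p$ in period $t$ to the largest maximizer of $\phi_t^i$ over $\{p'\in Q_i:p'\ge p\}$. This map creates no promotion, and it decreases none of the nonnegative factors $\phi$, $g$, $m$, and $H$. Applying it to an optimal solution of (LP) therefore gives another optimal solution.

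On the image of the map, $\phi_t^i$ is decreasing in price. For odd $\ell$, the function $g_\ell^i$ is nondecreasing in price, and periods $t$ and $t-\ell$ have opposite orders. Hence all factors of $\phi_t^i(p_t^i)\prod_\ell g_\ell^i(p_{t-\ell}^i)$ are monotone in the same direction. So $u^i$ is supermodular on the sublattice of feasible schedules that use only prices in the images.

*Case (c).* The term $m_t^i(p_t^i)g_2^i(p_{t-2}^i)$ is supermodular because periods $t$ and $t-2$ have the same order. On feasible schedules,
$$\big[m_t^i(p_t^i)-m_t^i(q^{i0})\big]\big[g_1^i(p_{t-1}^i)-g_1^i(q^{i0})\big]=0.$$
The lag-one term therefore agrees there with a separable function.

Now draw a single $\omega$, and let $p_t^i(\omega)$ be the $\omega$-quantile of $x_t^i$ in the order of period $t$. By Lemma 1, every schedule is almost surely feasible, and its expected own profit is at least its value in (LP). Each cross term is supermodular because its two prices are ordered alike. Lemma 1 applied to $z_t^{ij}$ shows that its expectation is also at least its value in (LP).

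The random plan thus has expected value at least $V_{LP}$, whereas no feasible plan exceeds $V_{LP}$. It is therefore almost surely optimal. The quantiles have at most $T\sum_iK^i$ breakpoints, and any other $\omega$ gives an optimal plan. □

The nearest extensions of Theorem 2 are already hard.

**Proposition 1.** *Consider multiplicative demand with two prices and $T=3$, under Assumptions 1 and 2. The Multi-POP is NP-hard in each of the following cases, with no other rules: (i) $M^i=0$ and $S^i=2$; (ii) $M^i=0$ and $L^i=1$; (iii) $M^i=2$.*

In cases (i) and (ii), *App*(2) coincides with the Multi-POP. The plan to which the bound $1/\underline R_M$ applies is therefore NP-hard to compute.

### 3.2. A Rounding Scheme for Cross-Item Rules

To handle $L_T$ and $C^t$, we impose them in expectation, sample the schedules, and cancel excess promotions. Under Assumptions 1 and 2, a cancellation cannot hurt other items or later periods.

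Let $\beta_C=1-C^Ce^{-C}/C!$. This quantity increases with $C$, equals $1-1/e$ at $C=1$, and is at least $1-1/\sqrt{2\pi C}$. Let $\beta$ be its value at the smallest positive cap $C^t$, with $\beta=1$ if there is none.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, allow all rules of Section 2.2, and fix $\varepsilon>0$. A randomized polynomial-time algorithm always returns a feasible plan $\hat{\mathbf p}$, and*
$$OPT\le\Big(\frac1\beta+\frac{\lambda\theta}4+\varepsilon\Big)\,\mathbb E\,MPOP(\hat{\mathbf p}).$$
*One may take $\lambda=\theta=1$, so the factor is below 1.84 for small $\varepsilon$. If $T$ is fixed, $1/\beta$ can be replaced by 1.*

When the season length is part of the input, the caps cause some unavoidable loss.

**Proposition 2.** *There is an $\varepsilon_0>0$ such that the Multi-POP with no-touch rules and per-period caps is NP-hard to approximate within $1+\varepsilon_0$. This holds under Assumptions 1 and 2, with $\theta=0$ and $M^i=0$.*

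### 3.3. Optimality of the Performance Bound

A *projection game* consists of a simple bipartite graph $(U,V,E)$ without isolated vertices, label sets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\sigma$ satisfies the edge $(u,v)$ if $\pi_{uv}(\sigma_u)=\sigma_v$. The *value* of the game is the largest fraction of edges that one labeling satisfies.

For every $\delta\in(0,1/2)$, there are constant bounds on the degrees and label sets under which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$ (Raz 1998, Feige 1998). The *bounded-degree unique games conjecture* is the same statement with every $\pi_{uv}$ a bijection.

**Theorem 4.** *Fix $\lambda,\theta\in(0,1]$ and $0<\varepsilon<\lambda\theta/4$. Consider instances with two prices and no business rules that satisfy (2) and Assumptions 1 and 2.*

*(a) For some constant $T$, it is NP-hard to approximate the Multi-POP within a factor $1+\lambda\theta/4-\varepsilon$.*

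*(b) Under the bounded-degree unique games conjecture, the same holds for multiplicative demand.*

Because $T$ is constant, each item's own problem takes constant time to solve. The hardness comes from coordinating the items. Together, Theorems 1 and 4 identify $1+\lambda\theta/4$ as the exact approximation threshold, unless P = NP.

The hard instances use time-dependent cross-item effects and dips that need not fade with the lag. Their season length and memory grow as $\varepsilon\to0$. We do not claim that the factor is optimal for narrower families, such as log-log demand.

## 4. Insights

### 4.1. Postpromotion Dips

A strong dip can defeat *App*(2) even when the problem is easy. Consider one item that earns nothing at its regular price. A promotion earns 1 unless the item was promoted in the previous period, in which case it earns 0. Every unilateral contribution equals 1, so *App*(2) promotes in all periods and earns 1. Alternating earns $\lceil T/2\rceil$, and Theorem 2(b) finds this optimum.

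When dips are weak, $1/\underline R_M$ can be smaller than $1+\lambda\theta/4$. That bound, however, requires an optimal solution of an NP-hard integer program.

### 4.2. Cross-Item Effects

Consider the log-log model of Cohen et al. (2021) with substitutes, so that $h_t^i\ge0$ and $H_t^{ji}(p)=\delta^{ji}p$ with $\delta^{ji}\ge0$. Their ladders lie in $[0.65,1]$, with regular price 1. If no price is below cost, then (2) holds with $\lambda=1$ and $\theta=0.35$.

Theorem 1 then gives the factor 1.0875 for any elasticities, dips, and self-business rules. With a total promotion limit and per-period caps of at least 10, Theorem 3 gives a factor below 1.24.

## 5. Conclusions

Under additive cross-item effects and self-business rules, one linear program approximates the true profit within $1+\lambda\theta/4$. For $\lambda,\theta\in(0,1]$, no polynomial-time algorithm guarantees a smaller constant unless P = NP. The same program is exact in the no-touch cases of Theorem 2. Under Assumptions 1 and 2, it also leads to a constant factor for the full formulation. The best factors for dips that fade with the lag, and for small per-period caps over long seasons, remain open.

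## Appendix. Proofs

Under Assumption 1, we sometimes use the following *normalization*: subtract $\min H_t^{ji}$ from each $H_t^{ji}$ and add it to $h_t^i$. This leaves demand, $\Delta$, and the objective of (LP) unchanged, and it preserves the monotonicity of $h$ and $H$. The new $h_t^i$ is the demand at some combination of prices. Hence all $m$, $h$, and $H$ are nonnegative afterward.

### Proof of Theorem 1

(a) A random variable with range of length $b$ has variance at most $b^2/4$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{z_t^{ij}}[m_t^iH_t^{ji}]-\mathbb E_{x_t^i}[m_t^i]\;\mathbb E_{x_t^j}[H_t^{ji}]\le\tfrac14(q^{i0}-q^{iK^i})\operatorname{osc}H_t^{ji}.$$
Take any solution of (LP), with value $W$, and draw the schedules independently from the distributions $\mu^i$. Summing the last inequality gives
$$\mathbb E\,MPOP(\mathbf p)\ge W-\Delta/4.\tag{A.1}$$

Apply this to an optimal solution. The expectation is affine in each $\mu^i$ and computable in polynomial time. We can therefore replace each $\mu^i$ in turn by the best schedule in its support without decreasing it. The better of the resulting plan and $\mathbf p^0$ satisfies (a), because (3) says that $\Delta\le\lambda\theta\,MPOP(\mathbf p^0)$.

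(b) Assumption 1 allows $\lambda=1$. For substitutes, $d_t^i(\mathbf p^0)-\sum_{j\ne i}\operatorname{osc}H_t^{ji}$ is the demand for item $i$ when it stays at its regular price and all other items take their lowest prices. This is nonnegative, so $\theta=1$ is allowed, and (a) gives $5/4$.

For general cross-item effects, normalize. Let each item independently follow $\mu^i$ with probability $1/2$ and keep its regular prices otherwise. Each own profit retains at least half of its value in (LP). Each cross term has expectation at least
$$\tfrac12m_t^i(q^{i0})\cdot\tfrac12\mathbb E_{x_t^j}[H_t^{ji}]\ge\tfrac14\mathbb E_{z_t^{ij}}[m_t^iH_t^{ji}].$$
Derandomize as before, and let $\hat{\mathbf p}$ be the best of the three plans. □

### Proof of Lemma 1

Let $\operatorname{rk}(a)$ be the sum of the positions of the coordinates of $a$ in their chains. Consider the distributions on $R$ that have the marginals of $X$ and maximize $\mathbb Eu$. Among them, choose one that maximizes $\mathbb E[\operatorname{rk}^2]$.

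Suppose that its support contains incomparable points $a$ and $b$. Move a small equal mass from $a$ and $b$ to $a\wedge b$ and $a\vee b$. This preserves the marginals, does not decrease $\mathbb Eu$, and strictly increases $\mathbb E[\operatorname{rk}^2]$, a contradiction.

The support is therefore a chain. Assign its points, in increasing order, to consecutive subintervals of $(0,1)$ whose lengths are their probabilities. Every coordinate is then nondecreasing in $\omega$ and has the required marginal, so this is the distribution of $X^*$. □

### Proof of Lemma 2

The case $S^i=0$ is immediate. For $S^i=1$, consider two consecutive periods. The rule says that the even coordinate is at the top of its chain or the odd coordinate is at the bottom.

Take two feasible schedules. If either has its even coordinate at the top, so does their join. Otherwise both have their odd coordinate at the bottom, and so does their join. The argument for the meet is symmetric. □

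### Proof of Proposition 1

Given a graph with edge set $E$ and terminals $1,2,3$, it is NP-hard to find the fewest edges whose removal pairwise separates the terminals (Dahlhaus et al. 1994).

Create one item per vertex, with cost 0 and prices 2 and 1. For each edge $\{i,j\}$, in one orientation, set $H_t^{ji}(p)=p$. All other cross-item effects are zero. Let $R=12|E|+1$, $f_t^i(2)=0$, and $f_t^i(1)=R$, except that terminal $s$ has $f_t^s(1)=0$ for $t\ne s$. In case (iii), set $g_\ell^i(2)=1$ and $g_\ell^i(1)=0$ for $\ell=1,2$.

In all three cases, each own profit is 0 or $R$, and the cross terms total at most $12|E|$. An optimal plan therefore gives every item own profit $R$. In case (iii), promotions after an item's first can be removed without loss. So we may assume that each item is promoted exactly once, with terminal $s$ promoted in period $s$.

Such plans are the partitions of the vertices into three parts that separate the terminals. An edge earns 9 within a part and 8 across parts. Hence $OPT$ equals $RN+9|E|$ minus the size of a minimum three-terminal cut. □

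### Proof of Theorem 3

We use the correlation gap of a uniform matroid (Yan 2011). Suppose that elements with weights $w_i\ge0$ appear independently with probabilities $x_i$, where $\sum_ix_i\le C$ for a positive integer $C$. Then the $C$ heaviest elements that appear (all of them, if fewer appear) have expected total weight at least $\beta_C\sum_iw_ix_i$.

Normalize, and fix a small $\delta>0$. We may assume that $1\le L_T\le NT$.

*Step 1: Enumeration.* In an optimal plan, fewer than $1/\delta$ items have more than $\delta L_T$ promotions. Enumerate these items and their promotion counts. For each guess, restrict the networks so that the guessed items have exactly those counts and every other item has at most $\delta L_T$ promotions. Add to (LP) the constraints that $L_T$ and all $C^t$ hold in expectation, and discard infeasible guesses.

For the correct guess, the value is at least $OPT$. Sample $\mathbf p$ with independent schedules. By (A.1), $\mathbb E\,MPOP(\mathbf p)\ge OPT-\Delta/4$. Let $e_t^i=m_t^ih_t^i\ge0$ be the own profit of item $i$ in period $t$ under $\mathbf p$.

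*Step 2: Per-period caps.* Let $w_t^i$ be the expectation of $e_t^i$ given that $i$ is promoted in period $t$, or zero if that never happens. In period $t$, mark all promotions except the $C^t$ with the largest weights, breaking ties by index. A period with $C^t=0$ has no promotions.

Given that $i$ is promoted, whether it is marked depends only on the other items and is thus independent of $e_t^i$. By the correlation gap, the expected own profit of the marked promotions is at most $(1-\beta)\sum_{i,t}\mathbb Ee_t^i$.

*Step 3: Total limit.* Let $Z_i$ be the number of promotions of item $i$ in $\mathbf p$, and let $Z=\sum_iZ_i$. If $Z>L_T$, also mark a uniformly random set of $Z-L_T$ of these $Z$ promotions.

Each $Z_i$ is constant or lies in $[0,\delta L_T]$, and $\mathbb EZ\le L_T$. Hence $|Z_i-\mathbb EZ_i|\le\delta L_T$ and $\sum_j\operatorname{Var}Z_j\le\delta L_T^2$. Given $\mathbf p^i$, a promotion of item $i$ is therefore marked in this step with probability at most
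$$\frac{\mathbb E[(Z-L_T)^+\mid\mathbf p^i]}{L_T}\le\frac{|Z_i-\mathbb EZ_i|+\mathbb E\big|\sum_{j\ne i}(Z_j-\mathbb EZ_j)\big|}{L_T}\le\delta+\sqrt\delta\le2\sqrt\delta.$$

*Step 4: Cancellation.* Restore the regular price at every marked promotion. The resulting plan $\mathbf p'$ obeys all rules. By Assumption 2, no cross term decreases, and neither does any unmarked $e_t^i$. The marked terms remain nonnegative. Thus
$$\mathbb E\,MPOP(\mathbf p')\ge(\beta-2\sqrt\delta)\,\mathbb E\,MPOP(\mathbf p)\ge(\beta-2\sqrt\delta)(OPT-\Delta/4).$$
Return the best of $\mathbf p^0$ and the plans obtained from all guesses. By (3), the factor is at most $1/(\beta-2\sqrt\delta)+\lambda\theta/4$, which proves the bound for small $\delta$. The proof of Theorem 1(b) allows $\lambda=\theta=1$, and $e/(e-1)+1/4<1.84$.

If $T$ is fixed, also enumerate the set of promoted items in every period with $C^t\le1/\delta$, and enforce it by deleting arcs. There are polynomially many guesses. Step 2 marks nothing in these periods, and every other cap has $\beta_{C^t}\ge1-\sqrt\delta$. The argument therefore holds with $1-\sqrt\delta$ in place of $\beta$. □

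### Proof of Proposition 2

We adapt a gadget of Lenstra et al. (1990); see also Chekuri and Khanna (2005). Take $N$ triples in $A_1\times A_2\times A_3$, where $|A_1|=|A_2|=|A_3|=n$ and each element lies in between 1 and $D$ triples. For some constants $D$ and $\gamma>0$, it is NP-hard to distinguish instances with $n$ disjoint triples from those with at most $(1-\gamma)n$ (Petrank 1994).

Identify $A_1$, $A_2$, and $A_3$ with the periods $1,\dots,n$, the periods $2n+1,\dots,3n$, and the periods $4n+1,\dots,5n$. Each triple is an item with $S^i=3n$ and no cross-item effects. It earns 2 if promoted in its middle period, 1 if promoted in either of its outer periods, and nothing otherwise. The no-touch rule allows both outer periods together, but neither together with the middle one. Each outer period has cap 1. Each middle period has a cap one less than the number of triples that contain it.

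Given $n$ disjoint triples, promote them in their outer periods and all other items in their middle periods. The profit is $2N$.

Conversely, if the profit is $2N-k$, at most $k$ items earn less than 2. For each middle period, choose a triple that contains it and is not promoted there. At least $n-k$ of these triples use both outer periods, and they are disjoint. In the second case, therefore, $k\ge\gamma n\ge\gamma N/D$. □

### Proof of Theorem 4

By decreasing $\lambda$ and $\theta$ slightly and halving $\varepsilon$, we may assume that both are rational and that $\lambda<1$.

Let $\nu_s$ be the distribution of a random subset that contains each element independently with probability $s$. For part (b), we use the junta theorem of Friedgut (1998), combined with Russo's formula as in Dinur and Safra (2005):

> For every $\eta>0$ there is an integer $r\ge1$ with the following property. Let $\mathcal F$ be an upward-closed family of subsets of a finite set, let $s\in[1/4,1/2]$, and suppose that $\frac{d}{ds}\nu_s(\mathcal F)\le1/\eta$. Then $\nu_s(\mathcal F\triangle\mathcal J)\le\eta$ for some family $\mathcal J$ in which membership depends on at most $r$ elements.

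Fix a small rational $\eta\le1/4$. For part (a), set $\rho=1/2$ and $r=1$. For part (b), set $\rho=1/2-\eta$ and take $r$ as above. Then choose a small $\delta$, and take a game from Section 3.3, with bijections in part (b).

Every game has value at least $|V|/|E|$, because each $v$ can satisfy one of its edges. We may therefore assume that $|V|\le\delta|E|$.

*Step 1: Items and periods.* The items are the vertices of $U$. Each has cost 0 and prices 1 and $1-\lambda$. Let $x_t^u\in\{0,1\}$ indicate a promotion.

Color $V$ with a constant number of colors so that vertices with a common neighbor receive different colors. Assign the pairs $(c,A)$, where $c$ is a color and $A\subseteq\Sigma_V$, to the periods $2,4,8,\dots$. The last of these is the constant $T$. Distinct pairs of these periods are at distinct distances.

Item $u$ is *active* in period $t=(c,A)$ if it has a neighbor $v$ of color $c$. That neighbor is unique, and we put $B_u(t)=\pi_{uv}^{-1}(A)$. Let $\Gamma(v)$ be the set of neighbors of $v$, let $k_v=|\Gamma(v)|$, and let $a=\lambda+\theta-\lambda\theta/2$. Inactive items have zero demand. An active item has
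$$d_t^u=\nu_\rho(A)\Big[\frac{a}{1-\lambda}\,y_t^u+\frac1{k_v}\sum_{u'\in\Gamma(v)\setminus\{u\}}(1-\theta x_t^{u'})\Big].$$
Here $y_t^u\le x_t^u$ indicates an *effective* promotion, defined as follows.

- In part (a), a promotion in period $t$ is effective if the sets $B_u(s)$, over all active periods $s\le t$ in which $u$ is promoted, have a common element.
- In part (b), set $g_\ell^u(1)=1$. Set $g_\ell^u(1-\lambda)=0$ if $\ell=t-s$ for two active periods with $B_u(s)\cap B_u(t)=\emptyset$, and set it to 1 otherwise. Define $y_t^u=x_t^u\,\mathbf 1[B_u(t)\ne\emptyset]\prod_{\ell<T} g_\ell^u(p^u_{t-\ell})$. This demand is multiplicative.

In both parts, an earlier promotion can only lower $y_t^u$. Assumptions 1 and 2 hold, and (2) holds with equality.

*Step 2: The profit.* For $v$ of color $c$ and $t=(c,A)$, let $Y=Y(v,A)$ be the average of $y_t^u$ over $u\in\Gamma(v)$. In period $t$, the items of $\Gamma(v)$ earn
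$$\nu_\rho(A)\Big[a\,k_vY+\frac1{k_v}\sum_{u\ne u'\in\Gamma(v)}(1-\lambda x_t^u)(1-\theta x_t^{u'})\Big].$$
Replacing $x$ by $y$ and adding the diagonal terms $u=u'$ can only increase the bracket. It then becomes
$$k_v\big[aY+(1-\lambda Y)(1-\theta Y)\big]=k_v\big[1+\lambda\theta\,\Phi(Y)\big],\qquad\Phi(Y)=Y\big(Y-\tfrac12\big).$$
The diagonal terms add at most 1 to the bracket. Draw $v$ with probability $k_v/|E|$, and independently draw $A$ from $\nu_\rho$. Then
$$\frac{MPOP(\mathbf p)}{|E|}\le1+\lambda\theta\,\mathbb E\Phi(Y).\tag{A.2}$$
If all promotions are effective, the two sides differ by at most $|V|/|E|\le\delta$.

*Step 3: Games of high value.* Let $\sigma$ satisfy at least a $1-\delta$ fraction of the edges. Promote $u$ exactly in the active periods with $\sigma_u\in B_u(t)$. All these promotions are effective. In part (b), this uses the fact that a distance determines its pair of active periods.

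The quantity $|Y-\mathbf 1[\sigma_v\in A]|$ is at most the fraction of violated edges at $v$, so its expectation is at most $\delta$. The function $\Phi$ is $\frac32$-Lipschitz on $[0,1]$, with $\Phi(0)=0$ and $\Phi(1)=\frac12$. Hence $\mathbb E\Phi(Y)\ge\rho/2-3\delta/2$, and
$$\frac{OPT}{|E|}\ge1+\frac{\lambda\theta}4-\eta-3\delta.\tag{A.3}$$

*Step 4: Short lists of labels.* Fix any plan. Generate $A=\{b:\xi_b\le\rho\}$ from independent variables $\xi_b$, $b\in\Sigma_V$, uniform on $(0,1)$. For an edge $(u,v)$, write $y_{uv}$ for $y^u_{(c,A)}$, where $c$ is the color of $v$.

We construct nonempty lists $\Lambda_u\subseteq\Sigma_U$ of size at most $r$, and binary random variables $Z_{uv}$. Each $Z_{uv}$ will depend only on the $\xi_b$ with $b\in\pi_{uv}(\Lambda_u)$ and will satisfy
$$\mathbb EZ_{uv}\le\tfrac12+\eta,\qquad\mathbb E(y_{uv}-Z_{uv})^+\le\eta.\tag{A.4}$$

In part (a), the sets $B_u(t)$ of all effective promotions of $u$ share a label $\sigma_u$, as the last such promotion shows. Choose $\sigma_u$ arbitrarily if there are none. Take $\Lambda_u=\{\sigma_u\}$ and $Z_{uv}=\mathbf 1[\pi_{uv}(\sigma_u)\in A]$. Then $y_{uv}\le Z_{uv}$ and $\mathbb EZ_{uv}=1/2$.

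In part (b), the sets of the effective promotions of $u$ are nonempty and pairwise intersecting. Their upward closure $\mathcal F_u$ never contains both a set and its complement. Hence $\nu_s(\mathcal F_u)\le\nu_{1/2}(\mathcal F_u)\le1/2$ for $s\le1/2$. By the mean value theorem, the derivative of $\nu_s(\mathcal F_u)$ is at most $1/\eta$ at some $s_u\in[\rho,1/2]$.

The junta theorem gives a family $\mathcal J_u$ that depends on a list $\Lambda_u$ and satisfies $\nu_{s_u}(\mathcal F_u\triangle\mathcal J_u)\le\eta$. Let $B'=\pi_{uv}^{-1}(\{b:\xi_b\le s_u\})$ and $Z_{uv}=\mathbf 1[B'\in\mathcal J_u]$. Because $\pi_{uv}$ is a bijection, $B'$ has distribution $\nu_{s_u}$. Because $B'\supseteq\pi_{uv}^{-1}(A)$, we have $y_{uv}\le\mathbf 1[B'\in\mathcal F_u]$. This proves (A.4).

*Step 5: Games of low value.* Suppose that the value is at most $\delta$. Draw $v$ as in Step 2, and draw $u$ and $u'$ independently and uniformly from $\Gamma(v)$. Let $\kappa$ be the probability that $\pi_{uv}(\Lambda_u)$ and $\pi_{u'v}(\Lambda_{u'})$ intersect.

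Label each item uniformly from its list, and give each $v$ the projected label of a random neighbor. In expectation, this satisfies at least a $\kappa/r^2$ fraction of the edges. Hence $\kappa\le r^2\delta$.

Let $\bar Z$ be the average of $Z_{uv}$ over $u\in\Gamma(v)$. Two of these variables are independent when their projected lists are disjoint, and their covariance is always at most $1/4$. Thus $\mathbb E\operatorname{Var}(\bar Z\mid v)\le r^2\delta/4$. Since $\Phi(Y)\le(Y-\frac12)^+$, (A.4) gives
$$\mathbb E\Phi(Y)\le\mathbb E(Y-\bar Z)^++\mathbb E\big|\bar Z-\mathbb E[\bar Z\mid v]\big|+\eta\le2\eta+\frac{r\sqrt\delta}2.$$
By (A.2),
$$\frac{OPT}{|E|}\le1+2\eta+\frac{r\sqrt\delta}2.\tag{A.5}$$

Choosing first $\eta$ and then $\delta$ small enough makes the ratio of the bounds in (A.3) and (A.5) exceed $1+\lambda\theta/4-\varepsilon$. An algorithm with that factor would distinguish the two kinds of games. □
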